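# Tied optima under a strict cost constraint: when the Sparse Block Policy settles and when it swings

Claude

*Autonomous unpublished manuscript*

## Introduction

In a multi-armed bandit problem an agent repeatedly samples one of several populations with unknown reward distributions. Under a cost constraint every sample has a price and the agent has a budget per period. If the budget binds, the best long run behaviour is found by a linear program and mixes a cheap population with an expensive one.

In 1952 Robbins [1] showed that two populations can be learned by trusting the sample means, except along sparse sequences of forced samples. In 2012 Burnetas and Kanavetas [2] extended this to a long run cost constraint. Burnetas, Kanavetas and Katehakis [3] later grouped periods into blocks, so that the budget is never exceeded. In 2023 Hulst [4] combined both ideas into the Sparse Block Policy, proved it consistent, and compared sparse sequences $m^\beta$ by simulation.

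Hulst's proof needs only finite means, and it allows the linear program to have several optimal solutions. It shows that together these receive almost all blocks, but not how the blocks are divided among them. We therefore ask: *which optimal solution does the policy end up using, and does the exponent $\beta$ influence this?*

Ties have been studied for bandits without costs. Cowan and Katehakis [5, Remark 2] report simulations in which a weakly exploring index policy fixes on one of several best arms. Kalvit and Zeevi [6] prove that UCB divides its samples evenly between two equally good arms with bounded rewards. Zhou, Li and Wang [7] study greedy rules that are eventually absorbed by one arm, even when means coincide. We know of no such result for ties in the cost-constrained linear program.

We answer the question when the budget binds and the tied populations have different costs and either finite variance or power tails. Finitely many critical values of $\beta$ are excluded. Almost surely one of two things happens. The policy either locks in on one optimal solution, or it swings forever between two solutions that share a heavy-tailed population. We determine exactly which outcomes have positive probability. In a swing the sampling frequencies do not converge, and we find their limit distribution.

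Swings are caused by the budget. Two optimal solutions give different weights to a population they share, so the sign of its estimation error decides between them.

Chapter 1 describes the model and Chapter 2 states the theorem. Chapters 3 and 4 develop the tools for the proof in Chapter 5. In Chapter 6 we return to the choice of $\beta$.

## 1 Multi-armed bandit with tied solutions

### 1.1 Model description

There are $k$ independent populations. Population $l$ gives i.i.d. rewards $X_{l,1},X_{l,2},\dots$ with finite mean $\mu_l$ and costs $c_l$ per sample. The budget per period is $C_0$. We suppose that the differences $\delta_l=C_0-c_l$ are nonzero integers and that both signs occur. Population $l$ is *cheap* if $\delta_l>0$ and *expensive* if $\delta_l<0$. These two groups are the *sides*.

### 1.2 Complete information

The optimal average reward is
$$z^*=\max\Big\{\sum_l\mu_lx_l:\ \sum_l\delta_lx_l\ge0,\ \sum_lx_l=1,\ x\ge0\Big\}.$$
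A basic feasible solution (BFS) is either one cheap population or a pair $b=\{i,j\}$ from opposite sides. In a pair, $i$ has weight $x_i^b=|\delta_j|/(|\delta_i|+|\delta_j|)$.

**Assumption 1 (Binding budget)** *No cheap population has the largest mean.*

By duality there is then a $\lambda>0$ with $\mu_l+\lambda\delta_l\le z^*$ for all $l$. Let $J$ be the set of populations for which equality holds. We call them *tied*. The optimal BFS are exactly the pairs in $J$ with one member on each side.

**Assumption 2 (Tail indices)** *The tied populations have different costs, and each $l\in J$ has an index $\alpha_l\in(1,2]$ in the following sense. If $\alpha_l=2$, its variance is finite and positive. If $\alpha_l<2$, then $y^{\alpha_l}\mathbb P(X_{l,1}>y)$ and $y^{\alpha_l}\mathbb P(X_{l,1}<-y)$ have finite limits as $y\to\infty$, not both zero.*

Put
$$S_l(s)=\sum_{q\le s}(X_{l,q}-\mu_l),\qquad e_l(s)=S_l(s)/s,\qquad r_l=1-1/\alpha_l.$$
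For $l\in J$, the ratio $S_l(s)/s^{1/\alpha_l}$ converges in distribution to a centred stable law with positive density on $\mathbb R$ [8, Chapter XVII]. So the error $e_l(s)$ has size $s^{-r_l}$, and a smaller *rate* $r_l$ means a heavier tail. Let $\rho_l=\lim_s\mathbb P(S_l(s)>0)\in(0,1)$.

### 1.3 Sparse Block Policy

Fix $\beta>1$. The policy of [4] performs two kinds of blocks.

- The blocks numbered $\lfloor m^\beta\rfloor$, $m\ge1$, are *sampling blocks*. These are fixed affordable sequences in which every population appears at least once.
- All other blocks are *LP blocks*. They use a BFS that is optimal for the current sample means, with equal values resolved by any fixed rule or by independent randomization. A pair $\{i,j\}$ samples $i$ exactly $|\delta_j|$ times and $j$ exactly $|\delta_i|$ times, the cheap member first. A single population is sampled once.

We measure time in blocks. After $t$ blocks, let $N_l(t)$ be the *count* of samples from $l$, and let $L^b(t)$ be the number of LP blocks that used $b$. The number of sampling blocks is $g(t)=t^{1/\beta}+O(1)$.

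Write $\hat e_l(t)=e_l(N_l(t))$. By the strong law, all LP blocks after some finite time use an optimal BFS. They use one that maximizes
$$v_b(t)=\sum_{l\in b}x_l^b\,\hat e_l(t).$$

**Assumption 3 (Noncritical exponent)** *$\beta\ne r_l/r_p$ for all $l,p\in J$.*

## 2 Long run behaviour

### 2.1 Lock-in and swings

A *triple* $(i;j_-,j_+)$ consists of a tied population $i$, the *pivot*, and two tied populations on the other side, the *ends*, with $|\delta_{j_-}|<|\delta_{j_+}|$. We abbreviate $L^\pm=L^{\{i,j_\pm\}}$.

**Definition 1 (Outcomes)** *The policy locks in on $b$ if $L^b(t)/t\to1$. It swings along a triple if*
$$\frac{L^+(t)+L^-(t)}t\to1,\qquad\liminf_{t\to\infty}\frac{L^+(t)}t=0,\qquad\limsup_{t\to\infty}\frac{L^+(t)}t=1.$$

**Definition 2 (Stability)** *An optimal BFS $b$ is stable if $r_l<\beta\min_{p\in b}r_p$ for all $l\in J\setminus b$. A triple $(i;j_-,j_+)$ is stable if*

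- *$r_{j_-}>r_i$ and $r_{j_+}>r_i$, and*
- *$r_l<\beta r_i$ for every tied $l$ whose cost lies outside the closed interval between the costs of the ends.*

The inequality $r_l<\beta r_i$ compares two errors. If $l$ receives only forced samples, its error has size $t^{-r_l/\beta}$. The inequality says that this exceeds the error $t^{-r_i}$ of a population $i$ in constant use.

### 2.2 Classification

**Theorem 1** *Let Assumptions 1–3 hold.*

**(a)** *Almost surely the policy either locks in on a stable BFS $b$ or swings along a stable triple. In the first case $t-L^b(t)\le t^{1/\beta+o(1)}$.*

**(b)** *Every stable BFS and every stable triple is the outcome with positive probability.*

**(c)** *Given that the policy swings along $(i;j_-,j_+)$, the fraction $L^+(t)/t$ converges in distribution to*
$$\frac{|\delta_{j_-}|\,V}{|\delta_{j_-}|\,V+|\delta_{j_+}|\,(1-V)},\qquad V\sim\mathrm{Beta}(\rho_i,1-\rho_i).$$

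## 3 Estimation errors

Let $\kappa$ be the largest number of samples that one block takes from one population, and put $B=1+\kappa(k+1)$. Choose $\xi>0$ such that all weights in pairs are at least $3\xi$, and such that the weights of a tied population with two different tied partners differ by at least $3\xi$. The letter $\sigma$ denotes a sign. Constants $C$ depend only on the instance.

### 3.1 Random walks

We use four classical facts for $l\in J$, with $\alpha=\alpha_l$.

- **(E1)** $\mathbb P(\max_{s\le n}|S_l(s)|>y)\le Cny^{-\alpha}$. This follows from truncation at $y$ and Kolmogorov's inequality.
- **(E2)** $\mathbb P(|S_l(s)|\le y)\le C(1+y)s^{-1/\alpha}$. This follows from Esseen's concentration inequality [9, Chapter III], as the characteristic function has modulus at most $e^{-|\theta|^\alpha/C}$ near $0$.
- **(E3)** For all $D$ and $\sigma$, $\mathbb P(\sigma S_l(s)\ge Ds^{1/\alpha})$ has a positive limit.
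- **(E4)** Let $O_l(n)$ be the number of $s\le n$ with $S_l(s)>0$. Then $O_l(n)/n$ converges in distribution to $\mathrm{Beta}(\rho_l,1-\rho_l)$. This is Spitzer's arcsine law [10].

Put $\gamma=1-\frac12\min_Jr_l$, so that $1/\alpha_l<\gamma<1$, and let $\psi_l(s,n)=n^{1/\alpha_l}\max(1,s/n)^\gamma$. Summing (E1) over dyadic intervals gives, for $n,K\ge1$,
$$\mathbb P\big(|S_l(s)|>K\psi_l(s,n)\text{ for some }s\big)\le C/K.\tag{1}$$
Together with the Borel–Cantelli lemma, (E1) also gives that almost surely
$$|e_l(s)|\le s^{-r_l}(\log s)^2\quad\text{for all large }s.\tag{2}$$

### 3.2 Scales

**Definition 3 (Scale)** *An integer $u$ is a $\sigma$-scale if for every $l\in J$*
$$\sigma e_l(s)\ge2u^{-r_l}\ \text{ for }u\le s\le Bu,\qquad\sigma e_l(s)\ge-\tfrac12\xi u^{-r_l}\ \text{ for all }s\ge u.$$

Our arguments will only need these bounds with $1$ and $\xi$ in place of $2$ and $\xi/2$. The spare factor is used in Section 5.5.

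**Lemma 1** *Almost surely, for both signs and every $\eta>0$, the interval $[x,x^{1+\eta}]$ contains a $\sigma$-scale for all large $x$.*

*Proof.* Let $u_q=\lceil e^{q^2}\rceil$ and $w_q=\lceil e^{(q+1/2)^2}\rceil$. Take $K$ such that the bound in (1) is at most $1/2$. Take $D$ so large that $D-1-Ky^\gamma$ is at least $2y$ on $[1,B]$ and at least $-\xi y/2$ on $[1,\infty)$.

Let $E_q$ be the event that for every $l\in J$
$$\sigma\big(S_l(u_q)-S_l(w_{q-1})\big)\ge Du_q^{1/\alpha_l},\qquad|S_l(s)-S_l(u_q)|\le K\psi_l(s,u_q)\ \text{ for }u_q\le s\le w_q.$$
These events are independent. By (E3) and (1), their probabilities are bounded below for large $q$. By the Borel–Cantelli lemma, eventually one of them occurs in every range of indices $[q,q+\sqrt q]$.

By (2), $S_l(w_{q-1})=o(u_q^{1/\alpha_l})$ and $\sup_{s>w_q}|e_l(s)|=o(u_q^{-r_l})$. So for large $q$, the event $E_q$ makes $u_q$ a $\sigma$-scale. Finally, $\log u_{q+\lceil\sqrt q\rceil}/\log u_{q-1}\to1$. ∎

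### 3.3 Calm times

Fix $r\in\{r_l:l\in J\}$. For tied $l$ with $r_l\ge r$, put $n_l(t)=t^{r/r_l}$. This is the count at which the error of $l$ has size $t^{-r}$. Call a time $t$ *$K$-calm* if
$$|S_l(N_l(t))|\le K\psi_l(N_l(t),n_l(t))\quad\text{for all such }l.$$
By (1) and Fatou's lemma, there are infinitely many $K$-calm times with probability at least $1-C/K$. So almost surely this is true for some integer $K$.

The next lemma uses Lévy's zero–one law in the way that is customary for reinforced processes, see [11].

**Lemma 2** *For every $K$ there is a $K'$ with the following property. Fix $R,D\ge1$, a sign $\sigma$, and $l\in J$ with $r_l\ge r$. Let $\mathcal T$ be a random set of $K$-calm times $t$ with $N_l(t)\le Rn_l(t)$, such that the first $t$ blocks determine whether $t\in\mathcal T$. Almost surely, if $\mathcal T$ is infinite, then infinitely many $t\in\mathcal T$ satisfy the following, with $u=2Rn_l(t)$:*

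1. *$\sigma e_l(s)\ge Dt^{-r}$ for $u\le s\le Bu$.*
2. *For all tied $p\ne l$ with $r_p\ge r$, and all $s\ge N_p(t)$,*
$$|e_p(s)|\le K't^{-r}\max\big\{n_p(t)/s,\ (n_p(t)/s)^{1-\gamma}\big\}.$$

*Proof.* Condition on the first $t$ blocks, with $t\in\mathcal T$ large. The unused rewards are independent and have their original distributions.

Property 2 says that $|S_p(s)|\le K'\psi_p(s,n_p(t))$. By calmness and (1), it has conditional probability at least $1/2$ for a suitable $K'$.

For property 1, note that $|S_l(N_l(t))|\le KR\,n_l(t)^{1/\alpha_l}$, and that at least $Rn_l(t)$ unused rewards precede index $\lceil u\rceil$. Apply (E3) to these rewards and (E1) to the following ones up to index $Bu$. This gives a conditional probability bounded below, independently of property 2.

Let $F_m$ be the event that both properties hold for some $t\in\mathcal T$ with $t\ge m$. If $\mathcal T$ is infinite, the conditional probability of $F_m$ given the first $t$ blocks does not tend to $0$. By Lévy's zero–one law, $F_m$ then occurs almost surely, for every $m$. ∎

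## 4 Sequences of blocks

### 4.1 Blocking

A negative stretch of errors can keep populations out of the LP blocks for a long time.

**Lemma 3** *Let $I\subset J$, $u\ge1$, $\omega>0$ and $1\le t_0<t_1$. Suppose that $g(t_1)\le u$, that $N_l(t_0)\le u$ for $l\in I$, and that the LP blocks in $(t_0,t_1]$ use optimal BFS. Suppose further that*

- **(B1)** *$e_l(s)\le-\omega$ for $l\in I$ and $u\le s\le Bu$;*
- **(B2)** *for $t_0\le t<t_1$, every $p\in J\setminus I$ with $N_p(t)\ge u$ has $\hat e_p(t)\le\xi\omega$;*
- **(B3)** *for $t_0\le t<t_1$, some optimal $b$ has $v_b(t)\ge-\xi\omega$.*

*Then $N_l(t_1)\le Bu$ for all $l\in I$.*

*Proof.* Suppose that the counts in $I$ are at most $Bu$ at time $t$. Consider an optimal pair that meets $I$ and has both counts at least $u$. Its value $v_b(t)$ is at most $-3\xi\omega+\xi\omega$, so by (B3) it is not chosen.

Hence every LP block that meets $I$ increases some count that is below $u$. This can happen at most $ku$ times. The counts in $I$ at time $t+1$ are therefore at most $u+\kappa(u+ku)=Bu$, and the lemma follows by induction. ∎

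### 4.2 Swinging

In this section, $i$ is tied and $Q$ is a set of at least two tied populations on the other side, all with $r_j>r_i$. Let $j_-$ and $j_+$ be the members of $Q$ with the smallest and the largest $|\delta_j|$. A block is *stray* if it is not an LP block $\{i,j\}$ with $j\in Q$.

Fix $\varepsilon\in(0,1/10)$ with $(1-3\varepsilon)r_j>r_i+\varepsilon$ for all $j\in Q$. It may be taken as small as we like.

The weight of $i$ in $\{i,j\}$ increases with $|\delta_j|$. So for $j\in Q\setminus\{j_\sigma\}$ and $\omega>0$, the choice of $\xi$ gives
$$\sigma\hat e_i\ge\omega,\quad|\hat e_j|\le\xi\omega,\quad|\hat e_{j_\sigma}|\le\xi\omega\quad\Longrightarrow\quad v_{\{i,j\}}<v_{\{i,j_\sigma\}}.\tag{3}$$

**Lemma 4** *Let $u$ be a positive integer, $w\le u/(4k)$ and $\omega>0$. Suppose that at most $u/4$ of the first $2Bu$ blocks are stray and that $\sigma e_i(s)\ge\omega$ on $[u,Bu]$. Suppose that at all times $t\ge u/\kappa$ we have $|\hat e_j(t)|\le\xi\omega$, both for $j=j_\sigma$ and for every $j\in Q$ with $N_j(t)\ge w$. Then $N_{j_\sigma}(2Bu)\ge u/2$.*

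*Proof.* We have $N_i(2Bu)>Bu$. So at least $(B-1)u/\kappa-1\ge u$ of the first $2Bu$ blocks start with $N_i\in[u,Bu]$, and all of these start at times $t\ge u/\kappa$. At most $u/4$ of them are stray, and at most $kw\le u/4$ use a member of $Q$ with count below $w$. By (3), the others use $j_\sigma$. ∎

An end that has once been sampled often will therefore keep being sampled.

**Lemma 5** *Let $T$ exceed a constant depending on the instance and $\varepsilon$. Suppose that*

- *(2) holds for the members of $Q$ and $s\ge\sqrt T$;*
- *every interval $[x,x^{1+\varepsilon}]$ with $x\ge T$ contains an integer $u$ with $\sigma e_i\ge u^{-r_i}$ on $[u,Bu]$;*
- *$N_{j_\sigma}(T)\ge T^{1-\varepsilon/2}$.*

*Let $t\ge T$. If for all $s\in[T,t]$ at most $s/(8B)$ of the first $s$ blocks are stray, then $N_{j_\sigma}(t)\ge t^{1-2\varepsilon}$.*

*Proof.* Choose such a $u$ in $[\kappa T,(\kappa T)^{1+\varepsilon}]$ and put $T'=2Bu$. If $t\le T'$, then $t^{1-2\varepsilon}\le T^{1-\varepsilon/2}$ and we are done.

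Otherwise apply Lemma 4 with $w=u^{1-2\varepsilon}$ and $\omega=u^{-r_i}$. Its error conditions follow from (2), since $N_{j_\sigma}(T)\ge w$. We obtain $N_{j_\sigma}(T')\ge u/2\ge T'^{\,1-\varepsilon/2}$. Now repeat the argument with $T'$ in place of $T$. ∎

**Lemma 6** *Almost surely the following holds. If $o(t)$ of the first $t$ blocks are stray and $N_{j_\pm}(t)\ge t^{1-2\varepsilon}$ for all large $t$, then the policy swings along $(i;j_-,j_+)$. Moreover,*
$$O_i(N_i(t))=|\delta_{j_+}|L^+(t)+o(t),\qquad N_i(t)-O_i(N_i(t))=|\delta_{j_-}|L^-(t)+o(t).\tag{4}$$

*Proof.* Put $y=\kappa t^{1/\alpha_i-\varepsilon}$, and let $Z(t)$ count the $s\le\kappa t$ with $|S_i(s)|\le y$. By (E2), $\mathbb EZ(t)\le Ct^{1-\varepsilon}$. Markov's inequality along powers of $2$ and the Borel–Cantelli lemma give $Z(t)=o(t)$ almost surely.

A sign change of $S_i$ needs either $|S_i(s)|\le y$ or a step larger than $y$. By the strong law, there are therefore $o(t)$ sign changes up to index $\kappa t$.

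Among the first $t$ blocks, discard

- the first $t^{1-\varepsilon}$ blocks and the stray blocks;
- those that use a member of $Q$ with count below $t^{1-3\varepsilon}$;
- those that start with $|S_i|\le y$, or during which $S_i$ changes sign.

This removes $o(t)$ blocks. For every remaining block, (2) shows that (3) applies with $\omega=t^{-r_i-\varepsilon}$. So the block uses $j_+$ if $S_i>0$ and $j_-$ if $S_i<0$. This proves (4) and $L^++L^-=t-o(t)$.

By (E4) and the Hewitt–Savage law, $O_i(n)/n$ almost surely has lower limit $0$ and upper limit $1$. By (4), so does $L^+(t)/t$. ∎

## 5 Proof of the classification

Call a tied population *starved* if $N_l(t)\le t^{1/\beta+o(1)}$. Let $A$ be the random set of tied populations that are not starved.

At every large time $t$, some optimal BFS has been used at least $c_0t$ times, where $c_0=1/(2k^2)$. We choose one and call it the *leader*. For large $t$ its members belong to $A$. Put
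$$r=\min_{l\in A}r_l,\qquad A'=A\cup\{l\in J:r_l>\beta r\}.$$
Since $A$ has finitely many possible values, we may fix its value and argue on the corresponding event. We use $n_l(t)$ and calm times for this $r$. We also fix an integer $K$ for which there are infinitely many $K$-calm times.

### 5.1 Populations that are not starved

We first show that
$$N_l(t)\ge t^{r/r_l-o(1)}\quad\text{for all }l\in A'.\tag{5}$$
If $r_l>\beta r$, the sampling blocks already give this. By Assumption 3 the remaining populations have $r\le r_l<\beta r$. We treat them in order of increasing rate.

Suppose that (5) fails for $l$. Then there are numbers $1/\beta<a<a'<r/r_l$ such that $N_l(t_0)\le t_0^a$ for arbitrarily large $t_0$. Take $\eta>0$ with $a(1+\eta)\le a'$ and $a(\beta-\eta)>1+\eta$.

We claim that for large $t_0$ and every $(-)$-scale $u$,
$$N_l(t_0)\le u\le t_0^{a'}\quad\Longrightarrow\quad N_l(t_1)\le Bu,\qquad\text{where }t_1=\lfloor u^{\beta-\eta}\rfloor.\tag{6}$$
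We may assume $t_1>t_0$. Apply Lemma 3 with $I=\{l\}$ and $\omega=u^{-r_l}$. Condition (B1) holds because $u$ is a $(-)$-scale. For (B2) there are three cases.

- A starved population has count below $u$ until time $t_1$.
- If $r_p\ge r_l$, the second bound of Definition 3 applies.
- If $p\in A$ and $r_p<r_l$, the induction hypothesis and (2) give $|\hat e_p(t)|\le t^{-r+o(1)}$. This is $o(\omega)$, because $\omega\ge t^{-a'r_l}$ and $a'r_l<r$.

The members of the leader also have errors of at most $t^{-r+o(1)}$, which gives (B3). This proves (6).

By Lemma 1 we can apply (6) with some $u\in[t_0^a,t_0^{a(1+\eta)}]$. We then apply it again from time $t_1$ with a $(-)$-scale $u'\in[Bu,(Bu)^{1+\eta}]$, which satisfies $u'\le t_1^{a'}$. Continuing in this way gives
$$N_l(t)=O\big(t^{(1+\eta)/(\beta-\eta)}\big).$$
As $\eta$ is arbitrary, $l$ is starved. This contradiction proves (5).

### 5.2 The pivot

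Next we sharpen (5) at calm times.

**Lemma 7** *Let $l\in A$ with $r_l<\beta r$, and let $R\ge1$ be an integer. Almost surely, only finitely many $K$-calm times $t$ satisfy both of the following:*

- *$N_l(t)\le Rn_l(t)$;*
- *$N_p(t)\ge c_0n_p(t)$ for every $p\in A$ with $r_p<r_l$, and for both members $p$ of some optimal BFS contained in $A'\setminus\{l\}$.*

*Proof.* For the fixed value of $A$, these conditions are determined by the first $t$ blocks. Suppose that they hold infinitely often. Take a large such $t$ given by Lemma 2, with $\sigma=-$ and $D=K'/(c_0\xi)$. Choose $\eta>0$ with $(\beta-\eta)r/r_l>1$.

Apply Lemma 3 with
$$I=\{l\},\quad u=2Rn_l(t),\quad\omega=Dt^{-r},\quad t_0=t,\quad t_1=\lfloor u^{\beta-\eta}\rfloor.$$
Property 1 of Lemma 2 gives (B1). By property 2, a population $p\in A'\setminus\{l\}$ with count at least $c_0n_p(t)$ has error at most $\xi\omega$ in absolute value. This gives (B3).

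It also gives (B2). Indeed, starved populations have counts below $u$, and $u\ge n_p(t)$ whenever $r_p\ge r_l$. The remaining populations are covered by the second condition of the lemma.

So $N_l(t_1)=O(t_1^{1/(\beta-\eta)})$ for arbitrarily large $t_1$, contradicting (5). ∎

Let $i\in A$ have rate $r$. Then $N_i(t)\le\kappa t=\kappa n_i(t)$ always holds. By Lemma 7, the leader contains $i$ at all large $K$-calm times. In particular, every member of $A$ with rate $r$ has count at least $c_0t$ at these times.

For the other members of $A'$ we have
$$N_l(t)/n_l(t)\to\infty\quad\text{along the }K\text{-calm times}\qquad(l\in A',\ r_l>r).\tag{7}$$
If $r_l>\beta r$, this follows from the sampling blocks. Otherwise use induction on the rate. If $N_l(t)\le Rn_l(t)=o(t)$, then the leader does not contain $l$. Both conditions of Lemma 7 then hold, and this can happen only finitely often.

Now suppose that $A'$ had a second member on the side of $i$. Together with the other member of the leader, it would form an optimal BFS that avoids $i$. This contradicts Lemma 7 for $l=i$. Hence $i$ is the only member of $A'$ on its side.

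Put $Q=A'\setminus\{i\}$. All tied populations outside $A'$ are starved and have $r_l<\beta r$. So all but $t^{1/\beta+o(1)}$ of the first $t$ blocks are LP blocks $\{i,j\}$ with $j\in Q$. If $Q=\{j\}$, the policy locks in on $\{i,j\}$ and this BFS is stable.

### 5.3 The ends

Suppose that $|Q|\ge2$. A member of $Q$ with rate $r$ would be alone on its side, by the argument just given. So all members of $Q$ have rate above $r$, and the triple $(i;j_-,j_+)$ of Section 4.2 is stable.

Fix a sign $\sigma$. Apply Lemma 2 to all $K$-calm times, with $l=i$, $R=\kappa$ and $D=1$. For the resulting times $t$, property 2 and (7) show that all errors in $Q$ are $o(t^{-r})$ from time $t$ on.

Lemma 4, with $u=2\kappa t$, $w=1$ and $\omega=t^{-r}$, now gives $N_{j_\sigma}(2Bu)\ge u/2$ for arbitrarily large $u$. By Lemmas 1 and 5, $N_{j_\sigma}(t)\ge t^{1-2\varepsilon}$ for all large $t$. This holds for both signs, so Lemma 6 shows that the policy swings. Part (a) is proved.

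### 5.4 Limit distribution

The convergence in (E4) remains valid conditionally on any event of positive probability. To see this, fix $n_1$ and replace $S_i(s)$ by $S_i(s)-S_i(n_1)$. By (E2), this changes $O_i(n)$ by $o(n)$ in probability. So the claim holds for events determined by finitely many rewards and randomizations, and by approximation for all events.

On the event that the policy swings along $(i;j_-,j_+)$, equation (4) holds almost surely. Fix $y\in(0,1)$ and put
$$n=\big\lfloor t\big(|\delta_{j_+}|y+|\delta_{j_-}|(1-y)\big)\big\rfloor.$$
Let $\eta>0$ and let $t$ be large. If $L^+(t)\ge(y+\eta)t$, then $O_i(n)>|\delta_{j_+}|yt$. This follows from the first equation of (4) when $N_i(t)\le n$, and from the second when $N_i(t)>n$. Likewise, $L^+(t)\le(y-\eta)t$ implies $O_i(n)<|\delta_{j_+}|yt$.

Since the Beta distribution is continuous, we get
$$\mathbb P\big(L^+(t)\le yt\mid\text{this swing}\big)\to\mathbb P\Big(V\le\frac{|\delta_{j_+}|y}{|\delta_{j_+}|y+|\delta_{j_-}|(1-y)}\Big).$$
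This is part (c).

### 5.5 Every stable outcome occurs

Take a stable triple $(i;j_-,j_+)$. We include a stable BFS $\{i,j\}$ with $r_i\le r_j$ by putting $j_-=j_+=j$. In this section let
$$r=r_i,\qquad I=\{l\in J\setminus\{i,j_-,j_+\}:r_l<\beta r\},\qquad Q=J\setminus(I\cup\{i\}).$$
By stability, the members of $Q$ other than the ends lie between the ends and have rate above $\beta r$.

**Changing the first rewards.** Choose $0<d<C_1$ such that every centred tied reward has positive probability of lying in $[d,C_1]$, and also in $[-C_1,-d]$. Let $f$ be a function with $f(0)=0$ and slopes at most $d$ in absolute value. By always stepping towards $f$, the walk $S_l$ stays within $C_1+d$ of $f$ on $[0,n]$ with positive probability.

Fix $0<d'\le\xi d/8$ such that every nonoptimal BFS has value below $z^*-4d'$. Choose $n_0$ such that with probability at least $1/2$ the following hold for all $s,x\ge n_0$:

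- the bound (2);
- the conclusion of Lemma 1 with $\eta=\varepsilon$;
- $|e_l(s)|\le\xi d'/2$ for every population.

Call this event $G$, and let $n$ be much larger than $n_0$.

If $|S_l(n)|\le d'n/10$ for all $l\in I\cup\{i\}$, as is the case on $G$, redraw the first $n$ rewards of these populations. Condition the new walks to stay within $C_1+d$ of the following functions.

- For $l\in I$, take $f(s)=-ds/2$ on $[0,n/2]$.
- For $i$, take $f(s)=d's$ on $[0,n/8]$ and $f(s)=-d's$ on $[n/4,n/2]$.

In both cases $f(n)$ is the original value of $S_l(n)$, and $f$ is linear on the remaining intervals.

The new first rewards are independent of all rewards that were not redrawn. Hence the new distribution is absolutely continuous with respect to the original one. It therefore suffices to obtain the desired outcome almost surely on $G$.

Beyond index $n$, each walk has changed by at most $C_1+d$. So (2) and the scales beyond $n$ survive, up to the spare factor $2$.

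**The start.** There is a time $t^*$, independent of $n$, after which all errors are at most $2d'$ and those outside $I$ are at least $-2d'$. From then on, LP blocks use optimal BFS.

After $t^*$, the members of $I$ have errors of at most $-d/4$ as long as their counts are at most $n/2$. During this time no LP block meets $I$. Thus, for some $c>0$,
$$N_l(t)\le\kappa(t^*+g(t))\qquad\text{for }l\in I,\ t\le cn^\beta.$$

If the ends differ, apply (3) with $\omega=d'/2$ while $N_i$ crosses $[n/16,n/8]$ and $[n/4,n/2]$. This gives $N_{j_\pm}(n)\ge n/(20\kappa)$.

**The continuation.** Choose $1/\beta<a_0<a<1$ with $ar_l<r$ for all $l\in I$. We take $\varepsilon$ so small that $a_0(1+\varepsilon)<a$ and $ar_l<(1-2\varepsilon)r$ for all $l\in I$. These choices are made before $n_0$ and $n$.

Suppose that there is a first time $t\ge n$ at which $N_l(t)>t^a$ for some $l\in I$. Then $t>cn^\beta$. For $n\le s\le t$, only $O(s^a)$ of the first $s$ blocks are stray. So
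$$N_i(s)\ge s/2,\qquad N_{j_\pm}(s)\ge s^{1-2\varepsilon}.\tag{8}$$
The second bound follows from Lemma 5 if the ends differ, and is immediate otherwise.

Take a $(-)$-scale $u\in[t^{a_0},t^{a_0(1+\varepsilon)}]$ of the original rewards. Then $u\ge n$ and $g(t)\le u$. Put $t_0=\lfloor u^{1/a}\rfloor$ and $\omega=u^{-\max_Ir_l}$. The counts in $I$ at time $t_0$ are at most $u$, and (B1) holds.

At times $s\in[t_0,t)$, all errors in $J\setminus I$ are at most $s^{-(1-2\varepsilon)r+o(1)}$ in absolute value. This follows from (2), using (8) for the pivot and the ends, and the sampling blocks for the rest of $Q$. These errors are $o(\omega)$, so (B2) and (B3) hold.

Lemma 3 now gives $N_l(t)\le Bu<t^a$ for all $l\in I$, a contradiction. Therefore $o(t)$ blocks are stray and (8) holds for all $s\ge n$. If the ends coincide, the policy locks in on $\{i,j\}$. Otherwise it swings along the triple, by Lemma 6. This proves part (b) and completes the proof of Theorem 1. ∎

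## 6 Influence of the sparse sequence

### 6.1 Small and large exponents

**Corollary 1** *Let Assumptions 1–3 hold.*

1. *If all tied populations have the same index, for instance finite variance, then the policy locks in almost surely for every $\beta>1$. Every optimal BFS is a possible outcome.*
2. *Let $\beta>\max_Jr_l/\min_Jr_l$. Then the fractions $L^b(t)/t$ converge almost surely if and only if no tied population has two tied populations of strictly larger index on the other side.*
3. *Let the indices be distinct, and let $\beta$ be below every ratio $r_l/r_p>1$. Then the outcome is deterministic. On the side that does not contain the largest index, let $i$ be the tied population with the largest index. Let $Q$ consist of the tied populations with index above $\alpha_i$. If $Q=\{j\}$, the policy locks in on $\{i,j\}$. Otherwise it swings with pivot $i$ between the cheapest and the most expensive member of $Q$.*

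*Proof.* In cases 1 and 2, every inequality $r_l<\beta r_p$ holds. So all optimal BFS are stable, and a triple is stable exactly when both ends have a larger index than the pivot.

In case 3, $r_l<\beta r_p$ is equivalent to $r_l\le r_p$. Consider the member of smallest index in a stable BFS or triple. All tied populations of larger index must then lie on the other side from it, between the ends. This leaves only the stated outcome. ∎

### 6.2 Three tied populations

Suppose that exactly three populations are tied. One is alone on its side and has index $\alpha<2$, and the other two have finite variance. Theorem 1 gives the threshold
$$\beta^*=\frac{\alpha}{2(\alpha-1)}.$$
For $\beta<\beta^*$ the policy swings almost surely. For $\beta>\beta^*$ the swing and both lock-ins all have positive probability. The exponent $\beta=3$ favoured in [4] therefore makes a swing certain when $\alpha<6/5$.

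As an example, take the costs $(3,4,8,10)$ and the budget $5$ from [4], with means $(1.5,\,2.5,\,4.5,\,5.5)$. Populations 2, 3 and 4 are tied. Let population 2 be symmetric about its mean with index $1.1$, and let populations 3 and 4 have finite positive variance.

With $\beta=3$, the policy almost surely swings between $\{2,3\}$ and $\{2,4\}$. The fraction of blocks using $\{2,4\}$ converges in distribution to $3V/(5-2V)$, where $V$ has the classical arcsine distribution.

## 7 Conclusion

Under Assumptions 1–3 we have found all possible long run outcomes of the Sparse Block Policy with a power sequence. The average reward converges in every case, but the way the budget is spent need not. The tail indices, the order of the costs and the exponent $\beta$ determine which outcomes can occur. For some instances, no noncritical $\beta$ makes the sampling frequencies converge almost surely.

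We have not treated the critical exponents excluded by Assumption 3, tied populations of equal cost, or a budget that does not bind. When several outcomes are stable, we have shown that each has positive probability but have not computed these probabilities.
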